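\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\title{Lower bounds for ReLU realization of circle readouts and\\
binary refinement iterates via a reversal inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

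\begin{document}
\maketitle

\begin{abstract}
A basic step in the exact ReLU realization of binary refinement iterates is the evaluation of
\(h(2^nt)\), where \(h\) is a continuous piecewise linear function on the circle.  Gantumur's
two-chart construction performs this step for every such \(h\), with fixed width and depth
\(O(n)\).  We determine what remains of this result at width two, the least width at which all
piecewise linear functions on an interval can be realized.

Our tool is a reversal inequality for univariate ReLU networks with arbitrary real weights and no
skip connections.  In the output of a network of width two and depth \(D\), the numbers of disjoint
copies of any nonaffine shape and of its mirror image differ by at most \(12(D+1)^2\).  Each
additional layer of width \(w\ge3\) multiplies this bound by \(5w\).  The quadratic dependence on
\(D\) and the linear dependence on \(w\) are both optimal.

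For nonconstant \(h\), it follows that the least depth of an exact width-two realization of
\(h(2^nt)\) has order \(n\) if \(h\) has a reflection symmetry, and order \(2^{n/2}\) otherwise.
For uniform approximation at width two, the depth passes from exponential to at most linear at an
explicit error: the smaller of the distance from \(h\) to the symmetric functions and a quarter of
the oscillation of \(h\).  Finally, for every mask with at least two nonzero coefficients and every
nonzero piecewise linear seed with algebraically independent breakpoints, exact realizations of the
refinement iterates with bounded width and subexponential depth must contain at least \(cn\) layers
of width three or more.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background and motivation}

A finitely supported mask \((c_j)\) defines the binary refinement operator
\begin{equation}
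\label{eq:V}
        (Vf)(t)=\sum_{j\in\Z}c_jf(2t-j).
\end{equation}
For a compactly supported continuous piecewise linear (CPwL) seed \(f\), Daubechies et al.\
\cite{refinable} realized \(V^nf\) by a ReLU network of fixed width and depth \(O(n)\).  Gantumur
\cite{atlas} gave another proof, which moves the residual \(2^mt\bmod1\) along a polygonal loop in
the plane, as in \cite{loop}, and reads it in two overlapping charts.  One consequence is the
\emph{circle readout} \cite[Proposition~3.2]{atlas}: for every CPwL function \(h\) on
\(\T=\R/\Z\), the function
\[
        h_n(t):=h(2^nt),\qquad 0\le t\le1,
\]
has an exact realization of fixed width and depth \(O(n)\).  When \(h(0)=0\), this function is
itself a refinement iterate, for the mask \(c_0=c_1=1\).

At fixed width, linear depth cannot be improved in general, as one sees by counting affine pieces
\cite{telgarsky}; see \cite{liwang} for a lower bound of this order in the refinement setting.  We
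ask instead how much of the width is needed.  If \(h\) is even, then \(h_n\) factors through an
iterate of the tent map, as noted in \cite{folding}, and two neurons per layer suffice.  General
profiles are handled by a planar loop and two charts in \cite{atlas}, and by a doubled state in
\cite{folding}.  Since two neurons can hold a point of the plane, it is conceivable that these
constructions also fit into width two.  Counting gives no objection: a skew tent and a symmetric
tent produce functions \(h_n\) with the same number of pieces and the same extreme values.

Several earlier results concern the limits of narrow networks.  Width two is universal on an
interval \cite{haninsellke}, and it realizes every CPwL function there exactly \cite{park}.  Park et
al.\ \cite{park} also used the planar geometry of width-two layers to disprove universality for
planar curves.  Lu et al.\ \cite{lu} asked how much depth it costs to narrow a network, and Vardi,
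Yehudai and Shamir \cite{vardi} showed that the cost is polynomial if a somewhat larger width is
allowed and the approximation need only hold with high probability.  Huang, Pang and Ye \cite{huang}
proved that a single repeated layer of width two cannot converge to \(t^2\).  Within refinement
theory, \cite{periodization} proves that one memory coordinate is insufficient for a certain class
of reversible controllers.  The lower bounds below assume nothing about how a network organizes its
computation.

\subsection{Main result and contribution}

Call a hidden layer \emph{narrow} if it has at most two neurons, and \emph{wide} otherwise.  To a
network with hidden widths \(w_1,\ldots,w_D\), of which \(\nu\) are narrow, we assign the
\emph{budget}
\begin{equation}
\label{eq:budget}
        B:=12(\nu+1)^2\prod_{i:\,w_i\ge3}5w_i.
\end{equation}
All networks are feedforward, with arbitrary real weights and no skip connections.

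\begin{theorem}[Reversal inequality, informal form]
Let \(F:\R\to\R\) be computed by a ReLU network of budget \(B\).  On any compact interval, the
number of disjoint copies of a nonaffine shape in the graph of \(F\), at arbitrary horizontal
scales, differs from the corresponding number for its mirror image by at most \(B\).
\end{theorem}

The usual bound on the number of affine pieces is \(\prod_i(w_i+1)\), to which the narrow layers
contribute \(3^\nu\).  They contribute only \(O(\nu^2)\) to \(B\).  Thus narrow layers can make
exponentially many copies of a shape only by making almost equally many mirror copies.  This leads
to the following classification, in which \(\chi(h)\) is the uniform distance from \(h\) to the
circle functions that have a reflection symmetry, and \(\osc h=\max h-\min h\).

\begin{theorem}[Main theorem, informal form]
Let \(h\) be a nonconstant CPwL function on \(\T\), and put
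\(\eps_*(h):=\min\{\chi(h),\frac14\osc h\}\).
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The least depth of an exact width-two realization of \(h_n\) has order \(n\) if
\(\chi(h)=0\), and order \(2^{n/2}\) if \(\chi(h)>0\).  The same orders hold for every sufficiently
small fixed uniform error.
\item At width two, a fixed uniform error \(\eps>\eps_*(h)\) is attained with depth \(O(n)\),
whereas a fixed error \(\eps<\eps_*(h)\) requires depth exponential in \(n\).
\item If \(\eps<\eps_*(h)\), then networks of bounded width and depth \(2^{o(n)}\) need at least
\(cn\) wide layers to attain uniform error \(\eps\), for large \(n\).
\end{enumerate}
\end{theorem}

For example, let \(h\) be the unit tent with its peak at \(\frac13\).  Its width-two depth has order
\(2^{n/2}\) for every error below \(\frac18\), and is \(O(n)\) at error \(\frac18\).  For exact
realization, the exponential lower bound and part (iii) extend to \(V^nf\) for every mask with at
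least two nonzero coefficients, when the seed is a skew hat supported in \((0,1)\) or is nonzero
with algebraically independent breakpoints (Theorem~\ref{thm:masks}).

The proof has three components.  First, the difference between the two counts is additive, up to an
error of one, when an interval is cut in two.  This device is adapted from the counting
quasimorphisms of Brooks \cite{brooks} and of Epstein and Fujiwara \cite{epstein} in group theory.

Second, we follow this signed count along convex polygons in the state plane.  A neuron in a narrow
layer flattens the part of a polygon that lies beyond a line.  The flattened part cancels in the
signed count, apart from a chord, and what remains is again one convex polygon.  Hence narrow layers
add to the number of polygons that must be followed, but never multiply it.  This is the main new
observation.

Third, a matching construction winds the input about \(2^{n/2}\) times around a square and then
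reads about \(2^{n/2}\) periods of \(h\) from that square, all at width two.

\subsection{Organization}

Section~\ref{sec:prelim} introduces the planar maps and the signed counts, and
Section~\ref{sec:reversal} proves the reversal inequality.  Sections~\ref{sec:lower}
and~\ref{sec:upper} contain the lower and upper bounds for circle readouts, which are combined in
Section~\ref{sec:main}.  Section~\ref{sec:masks} treats general masks, and
Section~\ref{sec:conclusion} lists what is left open.

\section{Preliminaries}
\label{sec:prelim}

We collect two standard facts about width-two networks and define the quantities that measure
asymmetry.

\subsection{Network classes and CPwL maps}

A network of depth \(D\ge1\) is a composition
\(A_D\circ\ReLU\circ A_{D-1}\circ\cdots\circ\ReLU\circ A_0\), where the \(A_i\) are affine and
\(\ReLU\) applies \(x\mapsto x_+=\max\{x,0\}\) to each coordinate.  Its hidden widths are the
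dimensions in which \(\ReLU\) acts.  It has width \(w\) if none of them exceeds \(w\).  Composition
with affine maps leaves the hidden widths, and hence the budget, unchanged.  A CPwL map has finitely
many affine pieces on each compact set.

\begin{lemma}[Univariate functions, \cite{park}]
\label{lem:univariate}
A CPwL function with \(P\) pieces on a compact interval is realized there by a network of width two
and depth \(P\).
\end{lemma}

\begin{proof}
Write the function as a constant plus \(\sum_{i=0}^{P-1}\alpha_i(x-x_i)_+\), where
\(x_0<x_1<\cdots\) and \(x_0\) is the left endpoint.  One neuron of layer \(i+1\) holds
\((x-x_i)_+\), which for \(i\ge1\) equals \(((x-x_{i-1})_+-x_i+x_{i-1})_+\).  The other holds the
sum of the earlier terms, increased by a constant that makes it nonnegative.
\end{proof}

\subsection{Clips of the plane}

A \emph{clip} is a map \(\pi:\R^2\to\R^2\) of the form
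\begin{equation}
\label{eq:clip}
        \pi(z)=z-\ell(z)_+\,v,
        \qquad\text{where \(\ell\) is affine and }\ \ell(z+v)=\ell(z)+1.
\end{equation}
It fixes the half-plane \(\{\ell\le0\}\) and projects the opposite half-plane onto the line
\(\{\ell=0\}\), parallel to the vector \(v\).

\begin{lemma}[Clips and narrow layers]
\label{lem:clip}
The map \(\ReLU:\R^2\to\R^2\) is a composition of two clips.  Conversely, on any compact set, every
clip is realized by a network of width two and depth one.
\end{lemma}

\begin{proof}
The clip with \(\ell(x,y)=-x\) and \(v=(-1,0)\) is \((x,y)\mapsto(x_+,y)\), and the second
coordinate is treated likewise.  Given \eqref{eq:clip}, choose a nonconstant affine function
\(\ell'\) that is constant in the direction \(v\) and positive on the compact set.  Then
\(A=(-\ell,\ell')\) is invertible, and \(A\circ\pi=\ReLU\circ A\) on that set.
\end{proof}

\subsection{Circle profiles and their asymmetry}

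A \emph{profile} is a nonconstant CPwL function \(h\) on \(\T\), also regarded as a \(1\)-periodic
function on \(\R\).  We write \(K\) for its Lipschitz constant and set
\begin{equation}
\label{eq:chi}
        \chi(h):=\tfrac12\min_{a\in\T}\|h-h(a-\cdot)\|_\infty,
        \qquad
        \eps_*(h):=\min\bigl\{\chi(h),\tfrac14\osc h\bigr\}.
\end{equation}
By the triangle inequality, \(\frac12(h+h(a-\cdot))\) is a closest function to \(h\) among those
invariant under \(s\mapsto a-s\).  Thus \eqref{eq:chi} agrees with the description of \(\chi\) in
the introduction.

A profile has finitely many local extreme values, where values on plateaus are included.  Let
\(\delta(h)>0\) be the largest gap between two consecutive ones.  Finally, for \(\eps\ge0\), let
\(D_n(h,\eps)\) be the least depth of a width-two network \(F\) with \(|F-h_n|\le\eps\) on
\([0,1]\).

\subsection{Signed pattern counts}

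A \emph{pattern class} is any set \(\mathcal P\) of nonaffine continuous functions on \([0,1]\).
Let \(u\) be CPwL on a compact interval.  A subinterval \([a,b]\), with \(a<b\), is an
\emph{occurrence} if \(t\mapsto u(a+t(b-a))\) belongs to \(\mathcal P\).  It is a \emph{reversed
occurrence} if \(t\mapsto u(b-t(b-a))\) belongs to \(\mathcal P\).

Let \(N^+(u)\) be the largest number of occurrences with disjoint interiors, and let \(N^-(u)\) be
the corresponding number of reversed occurrences.  Both are finite, because each such interval has a
breakpoint of \(u\) in its interior.  The \emph{signed count} is
\[
        \Delta_{\mathcal P}(u):=N^+(u)-N^-(u).
\]

\begin{lemma}[Almost additivity]
\label{lem:additive}
The signed count vanishes on affine functions.  It is preserved by increasing affine changes of
variable and changes sign under decreasing ones.  If cutting the domain at one point divides \(u\)
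into \(u_1\) and \(u_2\), then
\[
        |\Delta_{\mathcal P}(u)-\Delta_{\mathcal P}(u_1)-\Delta_{\mathcal P}(u_2)|\le1.
\]
\end{lemma}

\begin{proof}
Only the last assertion needs an argument.  In a family of intervals with disjoint interiors, at
most one has the cut point in its interior.  Hence \(N^\pm(u)-N^\pm(u_1)-N^\pm(u_2)\in\{0,1\}\) for
each sign.
\end{proof}

\section{The reversal inequality}
\label{sec:reversal}

Fix a pattern class \(\mathcal P\).  We attach two numbers to a function on the plane, one
controlling its signed count along segments and one along convex polygons.  We then estimate how
they change as the layers of a network are added, starting from the output.

\subsection{Segments and convex cycles}

For a CPwL function \(g:\R^2\to\R\) and points \(p,q\in\R^2\), let \(\omega_g(p,q)\) be the signed
count of \(t\mapsto g(p+t(q-p))\) on \([0,1]\).  Then \(\omega_g(q,p)=-\omega_g(p,q)\).  For a CPwL
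map \(\Phi:\R^2\to\R^2\), we also have
\begin{equation}
\label{eq:push}
        \omega_{g\circ\Phi}(p,q)=\omega_g(\Phi p,\Phi q)
        \qquad\text{if \(\Phi\) is affine on }[p,q].
\end{equation}

A \emph{cycle} is a finite list \(Q=(p_1,\ldots,p_k)\) of points.  We write \(|Q|=k\), put
\(p_{k+1}=p_1\), and define
\[
        \omega_g[Q]:=\sum_{i=1}^k\omega_g(p_i,p_{i+1}).
\]
Since opposite segments cancel, every cycle satisfies the fan identity
\begin{equation}
\label{eq:fan}
        \omega_g[Q]=\sum_{i=2}^{k-1}\omega_g[p_1,p_i,p_{i+1}].
\end{equation}
If \(p,q,r\) are collinear, one of them lies between the other two, and Lemma~\ref{lem:additive}
gives \(|\omega_g[p,q,r]|\le1\).  Consequently, inserting a point on a side of a cycle changes
\(\omega_g[Q]\) by at most one.  By \eqref{eq:fan}, we also obtain
\begin{equation}
\label{eq:collinear}
        |\omega_g[Q]|\le|Q|\qquad\text{if \(Q\) is collinear}.
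\end{equation}
This bound holds however complicated \(g\) may be.

A cycle is \emph{convex} if its points are distinct, are not all collinear, and lie in cyclic order
on the boundary of their convex hull.  Either orientation is allowed, and consecutive sides may be
collinear.  Define
\[
        \Sigma(g):=\sup_{p,q}|\omega_g(p,q)|,
        \qquad
        \Lambda(g):=\sup_{Q\text{ convex}}\bigl(|\omega_g[Q]|-|Q|\bigr)_+.
\]
An affine image of a sublist of a convex cycle is either convex or collinear.  So is any list of
three points.  Hence every cycle \(Q\) of one of these two kinds satisfies
\begin{equation}
\label{eq:convex}
        |\omega_g[Q]|\le|Q|+\Lambda(g).
\end{equation}
In particular, by \eqref{eq:push}, precomposing \(g\) with an affine map of the plane, singular or
not, increases neither \(\Sigma\) nor \(\Lambda\).

\subsection{One-step estimates}

\begin{lemma}[Broken segments]
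\label{lem:segment}
If \([p,q]\) can be cut into \(k\) segments on each of which the CPwL map \(\Phi\) is affine, then
\[
        |\omega_{g\circ\Phi}(p,q)|\le\Sigma(g)+(k-1)(\Lambda(g)+4).
\]
\end{lemma}

\begin{proof}
Let \(p=p_0,\ldots,p_k=q\) be the division points.  By Lemma~\ref{lem:additive} and
\eqref{eq:push}, the number \(\omega_{g\circ\Phi}(p,q)\) differs by at most \(k-1\) from
\[
        \sum_{i=1}^k\omega_g(\Phi p_{i-1},\Phi p_i)
        =\omega_g(\Phi p,\Phi q)+\omega_g[\Phi p_0,\ldots,\Phi p_k].
\]
By \eqref{eq:fan} and \eqref{eq:convex}, the last term has modulus at most
\((k-1)(\Lambda(g)+3)\).
\end{proof}

\begin{lemma}[One clip]
\label{lem:one-clip}
For every clip \(\pi\), we have
\[
        \Lambda(g\circ\pi)\le\Lambda(g)+6,
        \qquad
        \Sigma(g\circ\pi)\le\Sigma(g)+\Lambda(g)+4.
\]
\end{lemma}

\begin{proof}
The second estimate is Lemma~\ref{lem:segment} with \(k\le2\).  For the first, let \(Q\) be a convex
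cycle.  If \(Q\) lies in one of the two closed half-planes of \(\pi\), then \(\pi\) is affine on its
convex hull, and \eqref{eq:convex} applies.

Otherwise the line \(\{\ell=0\}\) meets the polygon in exactly two points.  Insert them into \(Q\)
if they are not already present.  This changes \(\omega_{g\circ\pi}[Q]\) by at most two.  The chord
between them splits the resulting cycle into convex cycles \(Q'\subset\{\ell\le0\}\) and
\(Q''\subset\{\ell\ge0\}\), with \(|Q'|+|Q''|\le|Q|+4\), and the two copies of the chord cancel.
The clip fixes \(Q'\) and maps \(Q''\) affinely into a line.  Therefore \eqref{eq:convex} and
\eqref{eq:collinear} give
\[
        |\omega_{g\circ\pi}[Q]|
        \le2+|\omega_g[Q']|+|\omega_g[\pi Q'']|
        \le2+|Q'|+\Lambda(g)+|Q''|
        \le|Q|+\Lambda(g)+6.\qedhere
\]
\end{proof}

The term \(\Lambda(g)\) appears only once in this estimate, although the polygon has been cut in
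two.  This is why narrow layers contribute polynomially to the budget.

\begin{lemma}[A block of arbitrary layers]
\label{lem:block}
Let \(\Phi:\R^2\to\R^2\) be a network with hidden widths \(w_1,\ldots,w_j\), and put
\(R:=\prod_i(2w_i+1)\).  Then
\[
        \Lambda(g\circ\Phi)+6\le2R(\Lambda(g)+6),
        \qquad
        \Sigma(g\circ\Phi)\le\Sigma(g)+R(\Lambda(g)+6).
\]
\end{lemma}

\begin{proof}
On a segment, \(\Phi\) has at most \(\prod_i(w_i+1)\le R\) affine pieces.  The second estimate thus
follows from Lemma~\ref{lem:segment}.

Let \(Q\) be a convex cycle, and regard its polygon \(\Gamma\) as a path from \(p_1\) to \(p_1\).
We claim that \(\Gamma\) can be cut into \(k\le R\) arcs, on each of which \(\Phi\) agrees with an
affine map of the plane.  Indeed, consider an arc on which the first \(i-1\) layers agree with an
affine map.  There the argument of each neuron of layer \(i\) agrees with an affine function of the
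plane.  Such a function either does not change sign on \(\Gamma\), or vanishes at exactly two of its
points.  So at most \(2w_i\) cuts in the arc make layer \(i\) affine on every part, and the claim
follows by induction.

If \(k=1\), then \eqref{eq:convex} applies directly.  Otherwise insert the cut points into \(Q\),
at a cost of at most \(k-1\).  For \(1\le i\le k\), let \(Q_i\) list the points on the \(i\)-th arc,
including its endpoints.  Let \(Q_0\) list the \(k\) endpoints of the arcs.  Then
\(\sum_{i\ge1}|Q_i|\le|Q|+2k-1\).  The closing chord of each \(\Phi Q_i\) cancels a side of
\(\Phi Q_0\), so \eqref{eq:push} gives
\[
        \Bigl|\omega_{g\circ\Phi}[Q]-\sum_{i=0}^k\omega_g[\Phi Q_i]\Bigr|\le k-1.
\]
For \(i\ge1\), the cycle \(\Phi Q_i\) is an affine image of a sublist of a convex cycle, and hence
satisfies \eqref{eq:convex}.  By \eqref{eq:fan}, the term with \(i=0\) has modulus at most
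\((k-2)(\Lambda(g)+3)\).  Adding these bounds yields
\[
        |\omega_{g\circ\Phi}[Q]|\le|Q|+(2k-2)\Lambda(g)+6k-8,
\]
which implies the first estimate.
\end{proof}

\subsection{Propagation through a network}

\begin{theorem}[Reversal inequality]
\label{thm:reversal}
Let \(F:\R\to\R\) be computed by a network with budget \(B\), as defined in \eqref{eq:budget}.  For
every pattern class \(\mathcal P\) and every compact interval \(J\), one has
\[
        |\Delta_{\mathcal P}(F|_J)|\le B.
\]
\end{theorem}

\begin{proof}
Pad the input, the output, and the layers of width one with a zero coordinate.  By
Lemma~\ref{lem:clip}, we then have \(F(t)=g(t,0)\), where \(g\) is obtained from a linear function
on \(\R^2\) by successive precomposition with maps of three kinds: affine maps of the plane,
\(2\nu\) clips, and one block as in Lemma~\ref{lem:block} for each maximal run of wide layers.

Suppose that \(m\) clips have been used so far, and let \(\Pi\) be the product of the numbers \(2R\)
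over the blocks used so far.  We show by induction that
\begin{equation}
\label{eq:induction}
        \Lambda+6\le6(m+1)\Pi,
        \qquad
        \Sigma\le3(m+1)(m+2)\Pi.
\end{equation}
Initially \(\Lambda=\Sigma=0\), and affine maps preserve both bounds.  By
Lemma~\ref{lem:one-clip}, a clip adds at most \(6\le6\Pi\) to \(\Lambda\) and at most
\(6(m+1)\Pi\) to \(\Sigma\).  This gives \eqref{eq:induction} with \(m+1\) in place of \(m\).  By
Lemma~\ref{lem:block}, a block multiplies the first bound by \(2R\).  It multiplies the second by at
most \(1+R\le2R\), because \(6(m+1)\le3(m+1)(m+2)\).

At the end, \(m=2\nu\) and \(\Pi\le\prod_{w_i\ge3}(4w_i+2)\le\prod_{w_i\ge3}5w_i\).  Since
\(3(2\nu+1)(2\nu+2)\le12(\nu+1)^2\), we conclude that \(\Sigma(g)\le B\).
\end{proof}

The pattern class may be chosen after the network.  This gives the following form of the result.

\begin{corollary}[Exact mirror images]
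\label{cor:mirror}
Let \(F\) be as in Theorem~\ref{thm:reversal}.  Suppose that a compact interval \(J\) contains
\(B+1\) closed intervals with disjoint interiors, on none of which \(F\) is affine.  Then there are
an interval \(J'\subset J\) and a map \(s\mapsto b-\mu s\), with \(\mu>0\), which takes \(J'\) onto
one of these intervals and satisfies
\[
        F(s)=F(b-\mu s),\qquad s\in J'.
\]
\end{corollary}

\begin{proof}
Let \(\mathcal P\) consist of the \(B+1\) restrictions of \(F\), rescaled to \([0,1]\).  Then
\(N^+(F|_J)\ge B+1\), and hence \(N^-(F|_J)\ge1\).
\end{proof}

\section{Lower bounds for circle readouts}
\label{sec:lower}

In this section, \(h\) is a profile and \(F\) is computed by a network of budget \(B\).  After
rescaling the input, we assume that
\begin{equation}
\label{eq:approx}
        |F(s)-h(s)|\le\eps,\qquad0\le s\le N.
\end{equation}
For small \(\eps\), long stretches of \(F\) have no mirror images at all.  For larger \(\eps\),
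they may have mirror images at other scales, and we apply Corollary~\ref{cor:mirror} repeatedly.

We will use the following observation in both cases.  If \(2\eps<\osc h\), a function within
\(\eps\) of \(h\) on an interval of length at least two is not affine there.  Indeed, the interval
contains two maximum points of \(h\) with a minimum point between them.

\begin{lemma}[Approximate mirrors change the scale]
\label{lem:scale}
If \(|h(s)-h(b-\mu s)|\le2\eps\) on an interval of length one, then
\(K|\mu-1|\ge2(\chi(h)-\eps)\).
\end{lemma}

\begin{proof}
Let the interval be \([s_0,s_0+1]\), and put \(a=b-(\mu-1)s_0\).  On this interval, \(b-\mu s\) and
\(a-s\) differ by at most \(|\mu-1|\).  Hence
\(2\chi(h)\le\|h-h(a-\cdot)\|_\infty\le2\eps+K|\mu-1|\).
\end{proof}

\subsection{Small errors}

\begin{proposition}[Linear growth of the budget]
\label{prop:small}
Let \(0\le\eps<\min\{\chi(h),\frac14\delta(h)\}\), and fix an integer \(M\ge2\) with
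\(K/(M-1)\le2(\chi(h)-\eps)\).  Then \eqref{eq:approx} implies \(B\ge\lfloor N/M\rfloor\).
\end{proposition}

\begin{proof}
Let \(\mathcal P\) consist of the continuous functions on \([0,1]\) within \(\eps\) of
\(t\mapsto h(Mt)\).  None of them is affine.  The intervals \([iM,(i+1)M]\subset[0,N]\) are
occurrences in \(F\).  By Theorem~\ref{thm:reversal}, it suffices to exclude reversed occurrences in
\([0,N]\).

Suppose that there is one, of length \(l\), and put \(\mu=M/l\).  Then on this interval
\begin{equation}
\label{eq:two-profiles}
        |h(s)-h(b-\mu s)|\le2\eps
\end{equation}
for some \(b\).  We compare the numbers of oscillations of the two terms.

Write \(\delta=\delta(h)\), and let \((y-\delta/2,y+\delta/2)\) be a gap between consecutive local
extreme values.  On each component of its preimage, \(h\) is strictly monotone and runs across the
whole gap.  Call these components \emph{passages}, and let \(k\ge2\) be their number per period.  A
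closed interval of length \(x\) contains at least \(k\lfloor x\rfloor-1\) complete passages, and its
interior contains at most \(k\lceil x\rceil\) solutions of \(h=y\).

Since \(2\eps<\delta/2\), each term in \eqref{eq:two-profiles} takes the value \(y\) inside every
complete passage of the other.  Thus
\[
        kM-1\le k\lceil l\rceil,
        \qquad
        k\lfloor l\rfloor-1\le kM.
\]
As \(k\ge2\), this gives \(\lfloor l\rfloor\le M\le\lceil l\rceil\), so \(|l-M|<1\).  It follows
that \(l>1\) and \(|\mu-1|<1/(M-1)\), contrary to Lemma~\ref{lem:scale}.
\end{proof}

\subsection{Errors up to the threshold}

\begin{proposition}[Power growth of the budget]
\label{prop:threshold}
Let \(0\le\eps<\eps_*(h)\).  There are \(c,\gamma>0\), depending only on \(h\) and \(\eps\), such
that \eqref{eq:approx} implies \(B\ge cN^\gamma\).
\end{proposition}

\begin{proof}
Put
\[
        R:=\frac{K}{\osc h-4\eps}\ge1,
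        \qquad
        \eta:=\frac{2(\chi(h)-\eps)}{K}>0,
\]
and fix an integer \(m\) with \((1+\eta)^m>R\).

Call \(\lambda\ne0\) a \emph{frequency} on an interval \(J\subset[0,N]\) if
\(|F(s)-h(\lambda s+a)|\le\eps\) on \(J\) for some \(a\).  By \eqref{eq:approx}, the number \(1\) is
a frequency on every such interval.  Any two frequencies \(\lambda,\lambda'\) on \(J\) satisfy
\begin{equation}
\label{eq:ratio}
        |\lambda|\,|J|\ge1\quad\Longrightarrow\quad|\lambda|\le R|\lambda'|.
\end{equation}
Indeed, \(h(\lambda s+a)\) then attains its maximum and minimum at two points of \(J\) at distance
at most \(1/|\lambda|\).  Between these points, \(h(\lambda's+a')\) changes by at least
\(\osc h-4\eps\) and by at most \(K|\lambda'/\lambda|\).

Let \(\Theta:=R(B+1)\), and suppose that \(N\ge2\Theta^m\).  For \(0\le j\le m\), we construct an
interval \(J_j\) and a finite set \(S_j\ni1\) of frequencies on \(J_j\) such that
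\begin{equation}
\label{eq:spread}
        |J_j|\ge2\Theta^{m-j},
        \qquad
        \frac{\max_{\lambda\in S_j}|\lambda|}{\min_{\lambda\in S_j}|\lambda|}\ge(1+\eta)^j.
\end{equation}
Start from \(J_0=[0,N]\) and \(S_0=\{1\}\).  Given \(J_j\) with \(j<m\), divide it into \(B+1\)
equal parts, of length \(l\ge2R\Theta^{m-j-1}\ge2\).  The function \(F\) is affine on none of them.
Corollary~\ref{cor:mirror} supplies an interval \(J_{j+1}\subset J_j\), of length \(l/\mu\), on
which \(F(s)=F(b-\mu s)\) and \(b-\mu s\in J_j\).  Therefore
\[
        S_{j+1}:=S_j\cup(-\mu S_j)
\]
consists of frequencies on \(J_{j+1}\).

Apply \eqref{eq:ratio} on \(J_{j+1}\) with \(\lambda=-\mu\) and \(\lambda'=1\).  This gives
\(\mu\le R\), so \(|J_{j+1}|\ge2\Theta^{m-j-1}\ge2\).  Lemma~\ref{lem:scale}, applied to the same
two frequencies, gives \(|\mu-1|\ge\eta\).  Passing from \(S_j\) to \(S_{j+1}\) multiplies the ratio
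in \eqref{eq:spread} by \(\max\{\mu,1/\mu\}\ge1+\eta\), which completes the induction.

Since \(1\in S_m\) and \(|J_m|\ge2\), the implication \eqref{eq:ratio} bounds the final ratio by
\(R\).  This contradicts the choice of \(m\).  Hence \(2RB\ge\Theta>(N/2)^{1/m}\), and we may take
\(\gamma=1/m\).
\end{proof}

\section{Realization of circle readouts}
\label{sec:upper}

We now construct networks that match these bounds.  Let \(\tau(s):=\dist(s,\Z)\), and for
\(0<\theta<\frac12\) define
\[
        \iota_\theta(s):=\bigl(\tau(s),\tau(s-\theta)\bigr).
\]
This loop runs once per period around a rectangle, with corners at
\(s=0,\theta,\frac12,\frac12+\theta\).  For \(\theta=\frac14\), the rectangle is a square.  Pairs of
shifted triangle waves are a known tool for digit extraction; see, for instance,
\cite{memorization}.

\subsection{Winding the input around a loop}

\begin{lemma}[Winding]
\label{lem:winding}
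For an integer \(a\ge1\) and any \(t_0\in\R\), the curve \(t\mapsto\iota_\theta(at+t_0)\) is
realized on \([0,1]\) by a network of width two and depth at most \(4a\).
\end{lemma}

\begin{proof}
Let \(t_1<\cdots<t_m\) be the times in \((0,1)\) at which the curve turns, so that \(m\le4a\).  Let
\(v_0,\ldots,v_m\) be its successive velocities.  Let \(z_0(t)\) be the affine extension of its
first piece, and put
\[
        z_i(t):=z_{i-1}(t)-(t-t_i)_+(v_{i-1}-v_i).
\]
Thus \(z_i\) makes the first \(i\) turns and then continues straight, and \(z_m\) is the required
curve.

Choose an affine function \(\ell_i\) that vanishes on the side entered at time \(t_i\) and is
nonpositive on the rectangle.  Normalize it so that its linear part takes the value \(1\) on
\(v_{i-1}\).  Its linear part vanishes on \(v_i\), and \(\ell_i(z_{i-1}(t))_+=(t-t_i)_+\) on
\([0,1]\).  Hence the clip determined by \(\ell_i\) and \(v_{i-1}-v_i\) takes \(z_{i-1}\) to
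\(z_i\).  Now apply Lemma~\ref{lem:clip}.
\end{proof}

\subsection{A width-two readout on the square}

\begin{lemma}[Readout]
\label{lem:readout}
Let \(u\) be a profile with \(P\) breakpoints on \(\T\).  There are \(s_0\in\R\) and a network
\(G:\R^2\to\R\) of width two and depth at most \(CP\), with \(C\) absolute, such that
\[
        G\bigl(\iota_{1/4}(s-s_0)\bigr)=u(s),\qquad s\in\R.
\]
\end{lemma}

\begin{proof}
We first reduce to a profile with only one minimum point.  Suppose that the set where \(u\) attains
its minimum \(m\) is disconnected.  Choose a component \(J\) of its complement, and define
\(\tilde u=2m-u\) on \(J\) and \(\tilde u=u\) elsewhere.  Then \(u=m+|\tilde u-m|\), no new
breakpoints appear, and all minimum points of \(\tilde u\) lie in \(J\).

If the new minimum set is disconnected, repeat the operation on an arc between two of its
components, chosen inside \(J\).  The number of original breakpoints in the open arc decreases each
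time.  After at most \(P\) steps, the minimum set is therefore a point or a proper closed arc.  In
the second case, subtract a hat function supported on that arc.  This last operation is undone by
taking the maximum with a constant.

Each of these operations is undone by postcomposition with a function having two pieces.  By
Lemma~\ref{lem:univariate}, at a cost of \(O(P)\) layers, we may assume that \(u\ge0\), that \(u\)
has at most \(P+1\) breakpoints, and that it vanishes at exactly one point \(s_0\in\T\).

Regard \(u\) as a function on the boundary of the square, through \(\iota_{1/4}(s-s_0)\).  Its zero
is a corner.  Choose affine coordinates in which the square is \([0,1]^2\) and this corner is the
origin.  Fix \(0<\eta<1\) such that \(u\) is linear on the segments from the origin to \((\eta,0)\)
and to \((0,\eta)\).

Clip off the triangle with vertices \((\eta,0),(1,0),(1,1)\), projecting parallel to its median from
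\((1,0)\).  Then clip off the symmetric triangle at \((0,1)\).  These two clips map the boundary of
the square, by a CPwL homeomorphism, onto the boundary of the kite with vertices
\[
        (0,0),\quad(\eta,0),\quad(1,1),\quad(0,\eta).
\]
Transport \(u\) to the kite.  Every ray from the origin in the closed positive quadrant meets the
union of the two sides at \((1,1)\) exactly once, and \(u\) is linear on the other two sides.  Hence
\(u\) extends to a positively homogeneous CPwL function \(U\) on the quadrant, which is positive
away from the origin.

Let \(e_0,\ldots,e_k\), with \(k=O(P)\), span the successive rays that divide the quadrant into
sectors on which \(U\) is linear, including the two axes.  Normalize them by \(U(e_i)=1\).  Let
\(\pi_i\) be the clip with direction \(e_{i-1}-e_i\) and with the linear function \(\ell_i\) given
by \(\ell_i(e_{i-1})=1\) and \(\ell_i(e_i)=0\).  It fixes the cone spanned by \(e_i\) and \(e_k\),
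and
\[
        \pi_i(\alpha e_{i-1}+\beta e_i)=(\alpha+\beta)e_i,\qquad\alpha,\beta\ge0.
\]
Thus \(\pi_i\) maps the cone spanned by \(e_{i-1},e_k\) into the cone spanned by \(e_i,e_k\), and it
preserves the value of \(U\).  It follows that \(\pi_k\circ\cdots\circ\pi_1(z)=U(z)e_k\) on the
quadrant.  A linear output map recovers \(U(z)\), and Lemma~\ref{lem:clip} completes the proof.
\end{proof}

\subsection{Exact realization}

\begin{proposition}[Exact readouts with prescribed wide layers]
\label{prop:exact}
Let \(h\) be a profile with \(P\) breakpoints, and let \(N=abk_1\cdots k_r\), with integers
\(a,b\ge1\), \(r\ge0\), and \(k_i\ge2\).  Then \(h(Nt)\) is realized on \([0,1]\) by a network with
at most \(4a+CPb\) narrow layers and with \(r\) wide layers, of widths \(2k_1,\ldots,2k_r\).  Each
layer with \(k_i=2\) can be replaced by two layers of width three.
\end{proposition}

\begin{proof}
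Put \(k=k_1\cdots k_r\).  Apply Lemma~\ref{lem:readout} to \(u(s)=h(bs)\), which has \(Pb\)
breakpoints, to obtain \(G\) and \(s_0\).  Use Lemma~\ref{lem:winding} to compute
\(\iota_{1/(4k)}(at-s_0/k)\).

The function \(T_j(x):=\tau(jx)\) has \(j\) pieces on \([0,\frac12]\), so one layer of \(j\) neurons
realizes it there.  It satisfies \(T_j(\tau(s))=\tau(js)\).  Applying \(T_{k_1},\ldots,T_{k_r}\) to
both coordinates therefore produces \(\iota_{1/4}(akt-s_0)\).  Finally, \(G\) returns
\(u(akt)=h(Nt)\).

When \(k_i=2\), the two coordinates can be updated in turn.  The waiting coordinate is nonnegative,
so a single neuron carries it.
\end{proof}

\begin{remark}[Sharpness of the reversal inequality]
Fix a profile with \(\chi(h)>0\), and take \(M\) and \(\mathcal P\) from
Proposition~\ref{prop:small} with \(\eps=0\).  For \(a=b\ge M\), the network just constructed has
signed count at least \(N/(2M)\) on \([0,1]\), while \(B\le C_h10^rN\).  Thus
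Theorem~\ref{thm:reversal} is attained up to a constant factor times \(10^r\).  In particular,
neither the exponent of \(\nu+1\) nor that of \(w_i\) in \eqref{eq:budget} can be lowered.
\end{remark}

\subsection{Approximation above the threshold}

The two terms in \(\eps_*(h)\) correspond to two familiar constructions.  One is the iteration of
the tent map \cite{telgarsky}.  The other replaces the jumps of digit extraction by steep ramps, as
in \cite{refinable}.

\begin{proposition}[Linear depth]
\label{prop:linear}
Let \(h\) be a profile.  If \(\eps\ge\chi(h)\) or \(\eps>\frac14\osc h\), then
\(D_n(h,\eps)=O(n)\).
\end{proposition}

\begin{proof}
In both cases, we compose \(O(n)\) univariate functions with boundedly many pieces and apply
Lemma~\ref{lem:univariate}.

Suppose that \(\eps\ge\chi(h)\).  Let \(a\) attain the minimum in \eqref{eq:chi}, and put
\(u=\frac12(h+h(a-\cdot))\).  Then \(\|h-u\|_\infty\le\eps\).  Since \(u\) is periodic and even
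about \(a/2\), we have
\[
        u(2^nt)=u\Bigl(\tfrac a2+T_2^{\circ n}\bigl(\tau(t-2^{-n-1}a)\bigr)\Bigr).
\]

Suppose next that \(\eps>\frac14\osc h\), and normalize the range of \(h\) to \([0,1]\).  Choose
\(s_0\in[0,1)\) with \(h(-s_0)=\frac12\), and \(0<\eta<1\) with \(K\eta\le\eps-\frac14\).  Put
\(x=2^nt+s_0\), so that \(0\le x<2^{n+1}\).  Let \(r_j\) be the CPwL function equal to \(x\) for
\(x\le2^j-\eta\), equal to \(x-2^j\) for \(x\ge2^j\), and affine in between.  If the fractional part
of \(x\) is at most \(1-\eta\), then \(r_0\circ\cdots\circ r_n(x)\) equals that fractional part.

For \(0\le y\le1\), let \(g(y)\) be the truncation of \(h(y-s_0)\) to \([\frac14,\frac34]\), and put
\(g=\frac12\) elsewhere.  At the points just described, \(g\circ r_0\circ\cdots\circ r_n(x)\) is
within \(\frac14\) of \(h_n(t)\).  At the remaining points \(|h_n(t)-\frac12|\le K\eta\), so the
error is at most \(\frac14+K\eta\le\eps\).
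\end{proof}

\begin{remark}
Without the truncation, the last construction is exact outside a set of measure \(\eta\).  Hence any
positive error in \(L^p[0,1]\), \(p<\infty\), is attained at width two with depth \(O(n)\).  The
uniform norm is essential in Section~\ref{sec:lower}.
\end{remark}

\section{The cost of a circle readout}
\label{sec:main}

We combine the preceding bounds and then show, by examples, the role of each hypothesis.

\subsection{The main theorem}

\begin{theorem}[Classification of circle readouts]
\label{thm:main}
Let \(h\) be a nonconstant CPwL function on \(\T\), and let \(\eps\ge0\).  There are constants
\(c,C,\gamma>0\), depending only on \(h\) and \(\eps\), such that the following hold for all
\(n\ge1\).
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If \(\eps\ge\chi(h)\) or \(\eps>\frac14\osc h\), then \(D_n(h,\eps)\le Cn\).  If
\(\eps<\frac12\osc h\), then \(D_n(h,\eps)\ge cn\).
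\item If \(\eps<\eps_*(h)\), then every network that approximates \(h_n\) within \(\eps\) on
\([0,1]\) satisfies
\begin{equation}
\label{eq:tradeoff}
        (\nu+1)^2\prod_{w_i\ge3}5w_i\ge c\,2^{\gamma n}.
\end{equation}
In particular, \(D_n(h,\eps)\ge c\,2^{\gamma n/2}\).
\item If \(\eps<\min\{\chi(h),\frac14\delta(h)\}\), then \eqref{eq:tradeoff} holds with
\(\gamma=1\), and
\[
        c\,2^{n/2}\le D_n(h,\eps)\le D_n(h,0)\le C\,2^{n/2}.
\]
\item The function \(h_n\) has an exact realization with \(2n\) layers of width three and at most
\(C\) narrow layers.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (i) is Proposition~\ref{prop:linear}.  If \(\eps<\frac12\osc h\), an
approximation of \(h_n\) has at least \(2^n\) affine pieces, whereas a width-two network of depth
\(D\) has at most \(3^D\).  This gives the lower bound in (i).

Part (ii) and the lower bounds in (iii) are Propositions~\ref{prop:threshold} and~\ref{prop:small}
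with \(N=2^n\).  For the upper bound in (iii), use Proposition~\ref{prop:exact} with \(r=0\),
\(a=2^{\lceil n/2\rceil}\), and \(b=2^{\lfloor n/2\rfloor}\).  For (iv), use it with \(a=b=1\),
\(r=n\), and \(k_i=2\).
\end{proof}

By \eqref{eq:tradeoff}, networks of fixed width \(W\) and depth \(2^{o(n)}\) need at least
\((\gamma-o(1))n/\log_2(5W)\) wide layers to reach an error below \(\eps_*(h)\).  Part (iv) shows
that this order is optimal.  In particular, the loop controller used in \cite{atlas,loop} is not a
width-two network for any choice of the loop, since the fixed initialization and readout would then
give \(B=O(n^2)\) for every profile.

\subsection{Examples}

\begin{example}[The skew tent]
Let \(h\) interpolate \(h(0)=0\), \(h(\frac13)=1\), and \(h(1)=0\) linearly.  Then
\(\delta(h)=\osc h=1\).  A reflection of \(h\) increases by at most \(\frac12\) on \([0,\frac13]\),
so its distance from \(h\) is at least \(\frac14\).  Evaluation at the breakpoints
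\(0,\frac13,\frac12,\frac56\) shows that \(h(-\frac16-\cdot)\) attains this distance.  Hence
\(\chi(h)=\frac18\), and
\[
        D_n(h,\eps)\asymp
        \begin{cases}
        2^{n/2},&0\le\eps<\frac18,\\
        n,&\frac18\le\eps<\frac12.
        \end{cases}
\]
\end{example}

\begin{example}[The other term in the threshold]
Let \(h\) be the sum of three very narrow unit hats centered at \(0,\frac17,\frac37\).  The three
gaps between the centers are distinct, so every reflection takes some center to a zero of \(h\).
Thus \(\chi(h)=\frac12\), while \(\eps_*(h)=\frac14\osc h=\frac14\).
\end{example}

\begin{example}[No universal exponent below the threshold]
\label{ex:exponent}
For every integer \(j\ge1\), there are a profile \(h\) and an error \(\eps<\eps_*(h)\) such that
\(D_n(h,\eps)=O(2^{n/(j+1)})\).  So Theorem~\ref{thm:main}(iii) does not extend to all
\(\eps<\eps_*(h)\).

To see this, let \(H(s)=\sum_{k=0}^{2m-1}\sin(2\pi(-2)^ks)\), and let \(h\) be a profile within
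\(\frac12\) of \(H\).  Telescoping gives \(\|h-h(-2\,\cdot)\|_\infty\le3\).  With
\(\theta_k=2\pi(-2)^kb\), the odd part of \(H\) about \(b\) is
\[
        \tfrac12\bigl(H(b+x)-H(b-x)\bigr)=\sum_{k=0}^{2m-1}\cos\theta_k\,\sin(2\pi(-2)^kx).
\]
Since \(\cos\theta_{k+1}=2\cos^2\theta_k-1\), one of any two consecutive coefficients has modulus at
least \(\frac12\).  The \(L^2(\T)\) norm of the sum is therefore at least \(\sqrt{m/8}\), and
\(\chi(h)\ge\sqrt{m/8}-\frac12\).  As \(\chi(h)\le\frac12\osc h\), we have
\(\eps_*(h)\ge\frac12\chi(h)\).  Fix \(m\) so large that \(\eps:=3j<\eps_*(h)\).

For an integer \(k\ge1\), let \(Z_k\) be the \(3k\)-periodic function equal to \(s\) on \([0,2k]\)
and to \(6k-2s\) on \([2k,3k]\).  Modulo one, \(Z_k(s)\) is either \(s\) or \(-2s\), so
\(|h\circ Z_k-h|\le3\).  Put \(q=\lceil n/(j+1)\rceil\).  For \(i=j,\ldots,1\), the function \(Z_k\)
with \(k=2^{iq-1}\) maps \([0,2^{(i+1)q}]\) into \([0,2^{iq}]\) and has \(O(2^q)\) pieces there.
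Apply these \(j\) functions to \(2^nt\), and then apply \(h\) on \([0,2^q]\).  The error is at most
\(3j\), and Lemma~\ref{lem:univariate} gives depth \(O(2^q)\).
\end{example}

\section{General masks}
\label{sec:masks}

We return to the operator \eqref{eq:V}.  If the mask has at most one nonzero coefficient, then
\(V^nf\) has boundedly many pieces.  We show that the reversal obstruction is present for every
other mask.

\subsection{Growth of the iterated mask}

Shifting and scaling the mask only translates and scales \(V^nf\).  We may therefore assume that
\(c(z)=\sum_jc_jz^j\) is a polynomial of degree \(L\ge1\) with \(c(0)=1\).  By induction,
\begin{equation}
\label{eq:expansion}
        (V^nf)(t)=\sum_ja_{n,j}f(2^nt-j),
        \qquad
        a_n(z)=\sum_ja_{n,j}z^j:=\prod_{k=0}^{n-1}c(z^{2^k}).
\end{equation}
Let \(X_n\) be the number of nonzero coefficients of \(a_n\).  Cancellation can occur in the
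product, but it cannot make \(X_n\) subexponential.

\begin{lemma}[Nonzero coefficients]
\label{lem:growth}
There are \(c',\gamma>0\), depending only on the mask, such that \(X_n\ge c'2^{\gamma n}\).
\end{lemma}

\begin{proof}
Consider the formal power series \(A(z)=\sum_iA_iz^i:=\prod_{k\ge0}c(z^{2^k})\).  It satisfies
\begin{equation}
\label{eq:mahler}
        A(z)=a_m(z)A(z^{2^m}),\qquad\deg a_m<L2^m.
\end{equation}
In particular, \(A_i=a_{m,i}\) for \(i<2^m\).  If \(Y_m\) counts the nonzero \(A_i\) with
\(i<2^m\), then \(X_m\ge Y_m\ge1\).  If no \(L\) consecutive coefficients of \(A\) vanish, then
\(Y_n\ge\lfloor2^n/L\rfloor\), and we are done.

Suppose that some \(L\) consecutive coefficients vanish.  The series is not a polynomial, since
\eqref{eq:mahler} with \(m=1\) would give \(\deg A=L+2\deg A\).  Hence there is \(p>L\) with
\(A_p\ne0\) and \(A_{p-1}=\cdots=A_{p-L}=0\).  For \(0\le i<2^m\), equation \eqref{eq:mahler} gives
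\[
        A_{p2^m+i}=\sum_{j=0}^{L-1}A_{p-j}\,a_{m,i+j2^m}=A_pA_i.
\]
If \(2^r>p\), it follows that \(Y_{m+r}\ge2Y_m\).  Thus \(Y_n\ge2^{\lfloor n/r\rfloor}\).
\end{proof}

\subsection{Lower bounds for refinement iterates}

The first class of seeds below is of the localized type from which the realizations in
\cite{refinable,atlas} are assembled.  The second covers almost every choice of breakpoints.

\begin{theorem}[Wide layers are necessary for every nontrivial mask]
\label{thm:masks}
Let the finitely supported mask in \eqref{eq:V} have at least two nonzero coefficients.  Let
\(f\ne0\) be compactly supported and CPwL, with breakpoints \(\xi_1<\cdots<\xi_k\).  Assume one of
the following.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \(k=3\), \(0<\xi_1<\xi_3<1\), and \(\xi_2-\xi_1\ne\xi_3-\xi_2\).
\item The numbers \(\xi_1,\ldots,\xi_k\) are algebraically independent over \(\Q\).
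\end{enumerate}
Then there are \(c',\gamma>0\) such that every network that equals \(V^nf\) on an interval
containing the support of \(V^nf\) in its interior has budget \(B\ge c'2^{\gamma n}\).
Consequently, width two requires exponential depth.  Networks of fixed width \(W\) and depth
\(2^{o(n)}\) require at least \((\gamma-o(1))n/\log_2(5W)\) wide layers.
\end{theorem}

\begin{proof}
Rescale the input, so that the network equals \(u(x)=\sum_ja_{n,j}f(x-j)\) on a compact interval
containing the support of \(u\) in its interior.  In both cases \(k\ge3\).  Put
\(\rho=(\xi_2-\xi_1)/(\xi_3-\xi_2)\).  By Theorem~\ref{thm:reversal} and Lemma~\ref{lem:growth}, it
suffices to find a pattern class with no reversed occurrence and with at least a fixed multiple of
\(X_n\) disjoint occurrences.

In case (a), let \(\mathcal P\) consist of the nonzero multiples of \(f|_{[\xi_1,\xi_3]}\), rescaled
to \([0,1]\).  The set \(\{u\ne0\}\) has \(X_n\) components, and the closure of each is an
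occurrence.  A reversed occurrence would also be the closure of a component.  Its interior
breakpoint would divide it in the ratio \(1/\rho\), which differs from \(\rho\).

In case (b), the numbers \(\xi_i+j\) are distinct.  Hence the breakpoints of \(u\) are exactly those
with \(a_{n,j}\ne0\).  Let \(\mathcal P\) consist of the CPwL functions on \([0,1]\) that have three
interior breakpoints \(p<q<r\), not necessarily consecutive, with \((q-p)/(r-q)=\rho\).  If
\(a_{n,j}\ne0\), a slight enlargement of \([\xi_1+j,\xi_3+j]\) is an occurrence.  Fix an integer
\(d>\xi_3-\xi_1\).  Restricting \(j\) to a suitable residue class modulo \(d\) leaves at least
\(X_n/d\) disjoint occurrences.

A reversed occurrence would give breakpoints \(p<q<r\) of \(u\) with
\[
        (r-q)(\xi_3-\xi_2)=(q-p)(\xi_2-\xi_1).
\]
Each of \(p,q,r\) has the form \(\xi_i+j\).  By algebraic independence, this is an identity in the
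polynomial ring \(\Q[\xi_1,\ldots,\xi_k]\).  Unique factorization gives
\[
        r-q=\kappa(\xi_2-\xi_1),\qquad q-p=\kappa(\xi_3-\xi_2)
\]
for a rational \(\kappa>0\).  The first equation forces \(q\in\xi_1+\Z\), and the second forces
\(q\in\xi_3+\Z\).  This is impossible.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The exact linear-depth circle readout of \cite{atlas} can be reduced to width three for every
profile, and to width two exactly for the profiles that have a reflection symmetry.  For all other
profiles, the width-two depth has order \(2^{n/2}\), and a realization of fixed width and linear
depth needs wide layers at a positive fraction of its steps.  These lower bounds follow from one
inequality, which limits how far any univariate ReLU network can favor a shape over its mirror
image.

Some questions remain.  We do not determine the best exponent for
\(\frac14\delta(h)\le\eps<\eps_*(h)\), where Example~\ref{ex:exponent} shows that it can be
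arbitrarily small.  The single error value \(\eps=\frac14\osc h\) is undecided when it is smaller
than \(\chi(h)\).  For general masks, Theorem~\ref{thm:masks} gives no matching upper bound at width
two, and it does not identify the least width that permits linear depth.

\end{document}
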